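# Byzantine-Resilient Federated Learning under Heavy Tails When the Adversary Has Seen the Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Dimension-free guarantees for Byzantine-resilient federated learning are often stated for omniscient faulty clients. Their proofs, however, need each honest sample to be independent of the model at which it is used. We ask what remains when the faulty clients have read the honest clients' stored samples. Suppose the honest clients share a smooth non-convex objective on $\mathbb R^d$ and their stochastic gradients have a bounded $h$-th moment, $h\in(1,2]$. We show that, once the target accuracy is below order $1/\log d$, the optimal dimension dependence of the sample complexity is $d^{h/(3h-2)}$. The lower bound holds for every randomized one-pass algorithm, even with a single Byzantine client. An efficient algorithm attains the exponent, whereas earlier analyses of this adversary need a sample size at least linear in $d$. If the clients also share their noise distribution, the exponent is $1/2$ for every $h$. The dimension dependence disappears when the permitted failure probability exceeds the Byzantine fraction.**

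***Index Terms*—Federated learning, Byzantine resilience, heavy tails, sample complexity**

## I. Introduction

In federated learning (FL), a server trains a model on data held by clients, some of which may be Byzantine and send arbitrary messages. Two features of real data make these clients hard to detect. Honest clients have different distributions, and their gradient noise may have infinite variance.

Tao et al. [1] treat both features together. They combine clipping, momentum, normalization and robust aggregation. With $T$ samples per client, they obtain a high-probability rate $\widetilde O(T^{-(h-1)/(3h-2)})$, plus an error floor that vanishes when the local objectives coincide. The bound does not depend on the dimension $d$.

The Byzantine clients of [1] are omniscient and know the states of the other clients. In practice, a client's state includes its stored data. An adversary that has read the data can steer the model toward points where samples *not yet used* are misleading. The martingale argument of [1] does not cover this possibility.

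### A. Our Contributions

We study the following question: *How many samples does high-probability Byzantine resilience require when the adversary has seen them, and how does the answer depend on the tail index?* Throughout, let

$$h'=\frac{h}{h-1},\qquad \alpha=\frac{h}{3h-2}\in\Big[\frac12,1\Big),\qquad\text{so that}\quad \frac1\alpha=1+\frac2{h'}.$$

There are $n$ clients, of which $f=\delta n$ are Byzantine. The moment bound is $G$, the smoothness is $L$, and the initial gap is $\Delta$.

**1. A Lower Bound for All Algorithms:** For $\epsilon\lesssim\min(G,\sqrt{L\Delta})/\log d$, finding an $\epsilon$-stationary point with high confidence requires
$$T=\widetilde\Omega\big(n^{-1}(G/\epsilon)^{h'}(\delta^2d)^{\alpha}\big).$$
This holds even if all honest clients have the same objective (Theorem 1).

**2. An Algorithm with the Same Exponent:** For equal objectives,
$$T=\widetilde O\Big(\frac{L\Delta}{\epsilon^2}\,(G/\epsilon)^{h'}\Big(1+\frac{d}{n-2f}\Big)^{\alpha}\Big)$$
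samples suffice under any honest majority (Theorem 2).

**3. The Source of the Cost:** With identical distributions, the exponent is $1/2$ for every $h$ (Theorem 3). A larger exponent therefore needs both heavy tails and client-specific noise. When $1/\delta$ is an integer, the cost appears exactly as the failure probability drops below $\delta$ (Proposition 1).

### B. Technical Challenges

A lower bound must defeat algorithms that average clients, add private noise, or validate on unused samples. We build an objective whose stationary points encode a vector $v$ correlated with a hidden vector $\theta$, together with a precise value of a second hidden linear form $\langle w,v\rangle$. Any such $v$ found by the algorithm is correlated with some client's error about $\theta$. The adversary aligns its own error about $\theta$ with the pooled data's error about $w$. This can be done without changing the distribution of anything the algorithm sees.

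For the upper bound, the difficulty is feedback. A robust aggregation rule limits Byzantine influence in terms of the spread of the honest messages. An adversary that knows the samples can enlarge this spread and so gain more influence. Our algorithm instead tests the spread in every round and restarts when it is too large.

### C. Notations

We write $\|\cdot\|$ for Euclidean and operator norms, $\partial^j$ for $j$-th derivatives, and $x_+=\max(x,0)$. The letters $c,C$ denote positive absolute constants, and $C_\nu$ depends only on $\nu$. The notations $\widetilde O$ and $\widetilde\Omega$ hide logarithms and factors depending on $h$.

## II. Related Work

**Byzantine Resilience with Fresh Samples:** Dimension-free guarantees are known under finite variance [2], [3], with lower bounds in [4], and under heavy tails [1]. The last builds on single-machine analyses of clipping [5], [6]. In these results, the current model is independent of the samples used to update it.

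**Adversaries That Know the Data:** The closest work is that of Chen, Su and Xu [7], Su and Xu [8], and Yin et al. [9], [10]. They let Byzantine messages depend on all honest data and handle this dependence by uniform convergence. Their bounds are informative only when the total sample size exceeds $d$. Boudou et al. [11] prove stability bounds for particular robust algorithms. Blanc and Valiant [12] relate sample-adaptive and oblivious corruptions at a cost that depends on the domain size, and Canonne et al. [13] separate the two for mean testing. To our knowledge, no earlier work determines the dimension exponent for the problem studied here.

**Techniques:** Our tracing step adapts fingerprinting arguments [14], [15]. The narrow trench in our objective follows an idea of Vavasis [16], and its embedding uses random projection of manifolds as in [17]. The noise combines Nash-type corrugations [18] with the usual device of hiding a mean shift in a rare event [19]. Gaussian perturbation against overfitting comes from adaptive data analysis [20], and quorum checks on a leader come from Byzantine replication [21].

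## III. Preliminaries

### A. Federated Learning Setup

The clients form a fixed partition $[n]=\mathcal H\uplus\mathcal B$, with $|\mathcal B|=f$ and $1\le f<n/2$. Honest client $i$ stores $T$ samples from $\mathcal D_i$, and all honest samples are independent. Its objective is $\mathcal L_i(x)=\mathbb E_{z\sim\mathcal D_i}\ell(x;z)$. The average of these objectives over $\mathcal H$ is $\mathcal L_{\mathcal H}$.

**Assumption 1** (Smoothness). Each $\mathcal L_i$ is $L$-smooth, and $\mathcal L_{\mathcal H}(0)-\inf\mathcal L_{\mathcal H}\le\Delta$.

**Assumption 2** (Heterogeneity). $\|\nabla\mathcal L_i(x)-\nabla\mathcal L_{\mathcal H}(x)\|\le H$ for all $i\in\mathcal H$ and all $x$.

**Assumption 3** (Bounded $h$-th Moment). For $z\sim\mathcal D_i$ and all $x$, we have $\mathbb E\nabla\ell(x;z)=\nabla\mathcal L_i(x)$ and $\mathbb E\|\nabla\ell(x;z)\|^h\le G^h$.

For $H=0$ these are the assumptions of [1], up to a factor of two in $G$. Note that $H=0$ still allows different noise distributions.

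An *algorithm* is any randomized interactive protocol that accesses each sample at most once, by evaluating $\ell(x;z)$ and $\nabla\ell(x;z)$ at a point of its choice. Communication, computation and the order of the samples are unrestricted. This class contains the algorithms of [1]–[3].

### B. Byzantine Fault Model

A *sample-aware* adversary controls $\mathcal B$. It knows the loss, the distributions, all honest samples and the execution so far. It does not know the outcomes of coins that have not yet been tossed.

**Definition 1.** An algorithm is *$(\epsilon,\omega)$-resilient* if, on every instance and against every sample-aware adversary, it returns $\widehat x$ with $\|\nabla\mathcal L_{\mathcal H}(\widehat x)\|\le\epsilon$ with probability at least $1-\omega$.

### C. Clipped Gradient Estimates

**Lemma 1** (Clipping). Let $X_1,\dots,X_B$ be i.i.d. with $\mathbb E\|X_1\|^h\le G^h$, and put $\widetilde X_l=X_l\min(1,\lambda/\|X_l\|)$. Then $\|\mathbb E\widetilde X_1-\mathbb EX_1\|\le G^h\lambda^{1-h}$. With probability at least $1-2e^{-\Lambda}$,
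$$\Big\|\frac1B\sum_l\widetilde X_l-\mathbb E\widetilde X_1\Big\|\le\sqrt{\frac{2G^h\lambda^{2-h}\Lambda}{B}}+\frac{2\lambda\Lambda}{B}.$$

This standard fact is Bernstein's inequality in Hilbert space [22], applied with $\mathbb E\|\widetilde X_1\|^2\le G^h\lambda^{2-h}$.

Take $B=\lceil\Lambda(5G/\rho)^{h'}\rceil$ and $\lambda=G(B/\Lambda)^{1/h}$. The resulting clipped mean of client $i$'s gradients at $x$ is denoted $\mathtt{Est}_i(x;\rho,\Lambda)$. If $x$ is independent of the samples used, its error is at most $\rho$ with probability at least $1-2e^{-\Lambda}$.

## IV. Brittleness of All Algorithms under a Sample-Aware Adversary

Fix an integer $m\ge4$ and let $K=\lceil\frac12\log_2m\rceil$. Fix a smooth function $s$ with $s=0$ on $(-\infty,0]$, $s=1$ on $[1,\infty)$, and $s'>0$ on $(0,1)$.

### A. The Objective

We first build an embedding that magnifies small changes in $v\in\mathbb R^m$ as a clock variable advances.

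**Lemma 2** (Features). For $R\ge2$ there is a smooth map $\psi:\mathbb R^m\to\mathbb R^N$, with $N\le Cm\log R$, such that on the ball of radius $R$
$$\|\partial^j\psi\|\le4\quad(0\le j\le3),\qquad \|\psi(v)-\psi(v')\|\ge\tfrac18\min(1,\|v-v'\|).$$

*Proof.* Let $Z\sim\mathcal N(0,I_m)$, and view $\phi(v)=e^{\mathrm i\langle Z,v\rangle}$ as an element of $L^2$, regarded as a real Hilbert space. Hölder's inequality gives $\|\partial^j\phi\|^2\le(2j-1)!!$. Moreover,
$$\|\partial\phi(v)u\|=\|u\|,\qquad\|\phi(v)-\phi(v')\|^2=2-2e^{-\|v-v'\|^2/2}.$$

Let $\mathcal S$ consist of all vectors $\partial^j\phi(v)[u_1,\dots,u_j]$ and $\phi(v)-\phi(v')$ with $j\le3$, $\|u_l\|\le1$ and $\|v\|,\|v'\|\le R$. This set is compact, contains $0$, and has diameter at most $8$. It is a union of five Lipschitz images of sets of dimension at most $4m$, so its $\eta$-covering number is at most $(CR/\eta)^{4m}$. Dudley's inequality bounds its Gaussian width by $C\sqrt{m\log R}$.

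By compactness, some finite-rank orthogonal projection moves each point of $\mathcal S$ by at most $0.01$. Apply the matrix deviation inequality [23, Theorem 9.1.1] to the projected set. It states that, for an $N$-row standard Gaussian matrix $\Phi$, the expectation of $\sup_g\big|\|\Phi g\|/\sqrt N-\|g\|\big|$ is at most $C/\sqrt N$ times the Gaussian width. Hence some bounded linear map $\Pi$ into $\mathbb R^N$ preserves all norms on $\mathcal S$ to within $0.02$.

Set $\psi=\Pi\phi$. The derivative bounds follow. Let $l=\|v-v'\|$. If $l\le1/5$, Taylor's formula gives $\|\psi(v)-\psi(v')\|\ge0.98l-2l^2\ge l/2$. Otherwise this distance is at least $0.19-0.02>1/8$. □

Take $R=3\cdot2^K$ and define
$$\Psi(t,v)=\big(v,\ s(t-1)\psi(2v),\ \dots,\ s(t-K)\psi(2^Kv)\big),\qquad a(t)=1+\sum_{l=1}^K2^{l-1}s(t-l).$$
Then $a=1$ for $t\le1$, $a=2^K\ge\sqrt m$ for $t\ge K+1$, and $|a'|,|a''|\le Ca$.

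Say that the blocks of $\Psi$ have scales $1,2,\dots,2^K$. At any time, at most one block is being switched on. Every nonzero block has scale at most $2a$, and some block with coefficient one has scale at least $a/2$. Therefore, for $\|v\|,\|v'\|\le3$ and $1\le i+j\le3$,
$$\|\partial_t^i\partial_v^j\Psi\|\le Ca^j,\qquad\|\Psi(t,v)-\Psi(t,v')\|\ge\tfrac1{16}\min(1,a\|v-v'\|).\tag{1}$$

**Lemma 3** (Decoding). There is an absolute constant $r\in(0,1/32)$ with the following property. On the open set
$$\mathcal U=\{(t,y):\|y-\Psi(t,v)\|<r\text{ for some }\|v\|<2\},$$
the function $\frac12\|y-\Psi(t,\cdot)\|^2$ has a unique minimizer $P(t,y)$ in the ball of radius $3$. Its Hessian $\mathsf H$ there satisfies $ca^2I\preceq\mathsf H\preceq Ca^2I$. The map $P$ is smooth, and
$$\partial_yP=\mathsf H^{-1}\partial_v\Psi^\top,\qquad\|\partial P\|,\ \|\partial^2P\|\le C/a.$$

*Proof.* Let $v$ witness $(t,y)\in\mathcal U$. By (1), every minimizer lies in the ball $\{v':a\|v'-v\|<32r\}$. On this ball $\|y-\Psi\|\le Cr$, so
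$$\partial_v\Psi^\top\partial_v\Psi+\langle\Psi-y,\partial_v^2\Psi\rangle\succeq(1/256-Cr)a^2I.$$
For small $r$, this gives uniqueness and the lower bound on $\mathsf H$. The upper bound follows from (1).

Now apply the implicit function theorem to $\partial_v\Psi^\top(\Psi-y)=0$. At a point with clock value $t_0$, use the variable $a(t_0)v$. In this variable, the first two derivatives of the equation and the inverse Hessian are bounded by $C$. This gives the bounds on $P$. □

Write $x=(t,y,u)$ with $u\in\mathbb R$. For $b\in\mathbb R$ and $(t,y)\in\mathcal U$, put
$$q=\|y-\Psi(t,P)\|^2+a^2\big[(\tfrac12s(t)-b)_+^2+(\|P\|-1)_+^2\big],\qquad\chi=1-s(4q/r^2-1).$$
Outside $\mathcal U$, put $\chi=0$ and $P=0$. The function $\chi$ vanishes unless $\|y-\Psi(t,P)\|\le r/\sqrt2$ and $\|P\|\le3/2$. These conditions define a closed set inside $\mathcal U$, so the extension by zero preserves the regularity of $\chi$.

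Define $A_0$ and $A_1$ by $A_0(-1)=0$, $A_1(-1)=1$, and
$$A_0'(t)=2s(t+1)-1,\qquad A_1'(t)=2s(t+1)-2s(t-K-2).$$
Then $A_0\ge-1$ and $1\le A_1\le CK$. For a small absolute constant $\mu>0$, let
$$\Gamma(x,b,w)=A_0(t)-A_1(t)\chi+\mu\sqrt{1+\|y\|^2}+\mu\,s(t-K-1)\,\chi\cos\big(u-\langle w,P\rangle\big).$$

Call $\theta,w\in\mathbb R^m$ *admissible* if $0.9\le\|\theta\|\le2$ and $\|w\|\le2\sqrt m$. For $\eta\in\mathbb R$, define
$$F_\eta(x)=\mathbb E_{\xi\sim\mathcal N(0,I_m)}\,\Gamma\big(x,\langle\theta,P\rangle+\eta,\,w+\xi\big).$$
The expectation multiplies the cosine by $e^{-\|P\|^2/2}$.

**Lemma 4** (Stationary Points). There are absolute constants $\mu,\epsilon_0>0$ such that the following hold for admissible $\theta,w$.

(a) $F_\eta$ is $CK$-smooth, $F_\eta(0)-\inf F_\eta\le CK$, and $\|\nabla F_\eta-\nabla F_0\|\le CK2^K|\eta|$.

(b) If $\|\nabla F_0(x)\|\le\epsilon\le\epsilon_0$, then
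$$\|P\|\le2,\qquad\langle\theta,P\rangle\ge\tfrac14,\qquad|\sin(u-\langle w,P\rangle)|\le C\epsilon.$$

*Proof.* (a) By (1) and Lemma 3, $y-\Psi(t,P)$ has bounded first and second derivatives. So do
$$a\big(\tfrac12s(t)-\langle\theta,P\rangle-\eta\big)\qquad\text{and}\qquad a(\|P\|-1),$$
wherever their values lie in $[0,1]$. Here we use that $a=1$ wherever $s'(t)\ne0$. Hence $\nabla\chi$ is bounded by $C$, is $C$-Lipschitz in $x$, and is $C2^K$-Lipschitz in $\eta$.

The cosine term is present only when $a\ge\sqrt m$. There, $\langle w,P\rangle$ has bounded first and second derivatives. Part (a) follows. These bounds also show that the last two terms of $F_0$ have gradient at most $C\mu$.

(b) First suppose $t<0$, and write $y=(v,y')$. For all $y$, the function $\chi$ is then given by its formula with
$$q=\|y'\|^2+(-\langle\theta,v\rangle)_+^2+(\|v\|-1)_+^2.$$
This is nondecreasing along rays from $y=0$. The radial derivative of $F_0$ is therefore at least $\mu\|y\|/\sqrt{1+\|y\|^2}$. For $\epsilon_0$ small compared with $\mu r$, this forces $q<r^2/4$, so $\chi=1$. But then $\partial_tF_0=A_0'-A_1'=-1$, a contradiction.

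Now let $t\ge0$. Put $W(v)=r_1^2+r_2^2$, where $r_1=(\frac12s(t)-\langle\theta,v\rangle)_+$ and $r_2=(\|v\|-1)_+$. If both are positive, then $\langle\theta,v\rangle/\|v\|<1/2$. In all cases,
$$\tfrac14\|\nabla W\|^2\ge0.81r_1^2+r_2^2-r_1r_2\ge W/4.$$
By Lemma 3,
$$\nabla_yq=2(y-\Psi)+a^2\,\partial_v\Psi\,\mathsf H^{-1}\nabla W(P).$$
The two summands are orthogonal, so (1) gives $\|\nabla_yq\|\ge c\sqrt q$. Since $\nabla\chi\ne0$ only when $r^2/4<q<r^2/2$, we obtain
$$|\partial_t\chi|\le C\|\nabla_y\chi\|\ \text{ everywhere},\qquad\|\nabla_y\chi\|\ge c\ \text{ if }\chi\in[\tfrac38,\tfrac34].\tag{2}$$

The gradient of $A_0-A_1\chi$ has norm at most $\epsilon_0+C\mu$. Its $y$-component is $-A_1\nabla_y\chi$, and its $t$-component is $1-A_1'\chi-A_1\partial_t\chi$. For small $\mu$ and $\epsilon_0$, (2) thus yields
$$|1-A_1'\chi|\le\tfrac14,\qquad\chi\notin[\tfrac38,\tfrac34].$$
As $A_1'\le2$, we get $\chi>3/4$. Then $A_1'<2$, which means $t>K+2$.

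The first two conclusions now follow from $q<r^2/2$. The third follows from
$$|\partial_uF_0|=\mu\chi e^{-\|P\|^2/2}\,|\sin(u-\langle w,P\rangle)|.\qquad\square$$

### B. The Heavy-Tailed Noise

Next we make a client's gradients point toward $\theta+\zeta$ instead of $\theta$, except on a rare event, without making its objective depend on $\zeta$.

For $p\in(0,1)$, let $\sigma$ be a $1$-periodic $C^1$ sawtooth with $|\sigma|\le1$, $|\sigma'|\le2/p$, and $\sigma'=1$ on $[0,1-p]$. Put $\tau=p^{1/h'}$. A sample contains independent variables $\xi\sim\mathcal N(0,I_m)$ and $U\sim\mathrm{Unif}[0,1)$. For a client parameter $\zeta\in\mathbb R^m$ and a large number $M$, define
$$\ell_0(x;z)=\Gamma\Big(x,\ \langle\theta,P\rangle+\frac{\sigma(V)}M,\ w+\xi\Big),\qquad V=M\langle\zeta,P\rangle+U\pmod1.$$
We call $V$ the *phase*. The chain rule gives
$$\nabla\ell_0=\nabla_x\Gamma+\partial_b\Gamma\cdot\partial P^\top\big(\theta+\sigma'(V)\zeta\big).\tag{3}$$

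**Lemma 5** (Hidden Tilt). Let $\theta,w$ be admissible and $\|\zeta\|\le2\tau$. Then $\mathbb E\ell_0=F:=\mathbb E_UF_{\sigma(U)/M}$, which does not depend on $\zeta$. Moreover, $\mathbb E\nabla\ell_0=\nabla F$ and $\mathbb E\|\nabla\ell_0\|^h\le(CK)^h$.

*Proof.* For fixed $x$ the phase is uniform, which gives the first claim. In (3) we have
$$\|\nabla_x\Gamma\|\le CK+C\|\xi\|/\sqrt m,\qquad|\partial_b\Gamma|\le CKa,\qquad\|\partial P\|\le C/a.$$
These bounds justify differentiation under the expectation. The moment bound follows from $\mathbb E|\sigma'(V)|^h\le1+4p^{1-h}$ and $\tau^h=p^{h-1}$. □

Finally, we multiply the loss by $\beta/p_1$, where each sample carries an independent $\beta\sim\mathrm{Bernoulli}(p_1)$. This preserves the objective and multiplies the $h$-th moment by $p_1^{1-h}$. A sample is *active* if $\beta=1$.

### C. The Attack and the Lower Bound

Split the clients into $k=\lceil n/f\rceil$ groups of size at most $f$. Independently draw
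$$\theta\sim\mathcal N(0,I_m/m),\qquad w\sim\mathcal N(0,I_m),\qquad J\sim\mathrm{Unif}[k].$$
Group $j$ uses the parameter $\zeta_j=\tau\gamma_j/\sqrt m$. For $j\ne J$, the $\gamma_j$ are independent standard Gaussian vectors.

Group $J$ is Byzantine, and any further Byzantine clients behave honestly. The members of group $J$ draw their variables $(\beta,\xi,U)$ like everyone else and follow the protocol. Their only deviation is the choice of $\gamma_J$.

Let $Q$ be the number of active samples among all $nT$ samples, and set
$$\widehat w=\frac1{Q+1}\sum_{\text{active}}(w+\xi),\qquad e=\sqrt{Q+1}\,(w-\widehat w).$$
The vector $\widehat w$ is the posterior mean of $w$. Thus $e$ is standard Gaussian and independent of the $\beta$'s and of the active vectors $w+\xi$. A sample-aware adversary can compute $e$. It draws an independent standard Gaussian $e'$ and a uniform angle $\varphi$, and sets
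$$\gamma_J=e\cos\varphi+e'\sin\varphi,\qquad e''=e\sin\varphi-e'\cos\varphi.\tag{4}$$

Let $\mathcal V$ collect $\theta$, all $\gamma_j$, all $\beta$'s and $U$'s, the active vectors $w+\xi$, and the algorithm's coins. The execution is a function of $\mathcal V$. Since (4) is an orthogonal transformation, two facts hold:

- Within $\mathcal V$, the $\gamma_j$ are independent standard Gaussians, independent of the other components.
- The variables $\mathcal V$, $J$, $\varphi$ and $e''$ are mutually independent.

Let $(t,y,u)$ be the output. Let $v=P(t,y)$, replaced by $0$ if its norm exceeds $2$.

**Lemma 6** (Tracing). Let $\nu\in(0,1/5)$, and let $S\ge1$ be an integer. Suppose that
$$p=\nu/S,\qquad nTp_1\le\nu S,\qquad m\tau^2\ge1024k^2S/\nu.\tag{5}$$
With probability at least $1-3\nu$, either $\langle\theta,v\rangle<1/4$ or $\max_j\langle\gamma_j,v\rangle\ge\sqrt{Q+1}$.

*Proof.* Each $U$ is used at most once. The phases of successive active queries are therefore i.i.d. uniform, and independent of the components of $\mathcal V$ other than the $U$'s. By Markov's inequality and a union bound, with probability at least $1-2\nu$ we have $Q\le S$ and all these phases lie in $[0,1-p]$.

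On this event the execution agrees with a surrogate that uses $\sigma'=1$ in (3) and answers at most $S$ active queries. Put $\theta_j=\theta+\zeta_j$. The surrogate can be run from the vectors $\theta_j$, randomness independent of $(\theta,\zeta_1,\dots,\zeta_k)$, and at most $S$ adaptively chosen numbers $\langle\theta,P\rangle$.

Define
$$\kappa=\frac{\tau^2}k,\qquad\bar\zeta=\frac1k\sum_j\zeta_j,\qquad\Xi=\bar\zeta-\kappa\theta.$$
The Gaussian vector $\Xi$ is uncorrelated with every $\theta_j$, hence independent of them. Its coordinates have variance at most $2\kappa/m$. Since $\frac1k\sum_j\theta_j=(1+\kappa)\theta+\Xi$, a linear measurement of $\theta$ is equivalent to the same measurement of $\Xi$.

Orthonormalize the measurement directions, followed by the surrogate's output $\widetilde v$. Each direction is determined before the corresponding coordinate of $\Xi$ is revealed. Consequently,
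$$\mathbb E\langle\Xi,\widetilde v\rangle^2\le4(S+1)\cdot\frac{2\kappa}m.$$
By (5) and Markov's inequality, $|\langle\Xi,\widetilde v\rangle|\le\kappa/8$ with probability at least $1-\nu$.

Suppose these events hold and $\langle\theta,v\rangle\ge1/4$. Then $\langle\bar\zeta,v\rangle=\kappa\langle\theta,v\rangle+\langle\Xi,v\rangle\ge\kappa/8$. Hence
$$\max_j\langle\gamma_j,v\rangle\ge\frac{\tau\sqrt m}{8k}\ge4\sqrt S\ge\sqrt{Q+1}.\qquad\square$$

**Theorem 1** (Lower Bound). For every $\nu\in(0,1/5)$ there is $C_\nu$ such that the following holds. Let $k=\lceil1/\delta\rceil$, and suppose that $d\ge3$, $d\ge C_\nu k^2\log^2d$, and $\epsilon\le\min(G,\sqrt{L\Delta})/(C_\nu\log d)$. If
$$T\le\frac1{C_\nu n}\Big(\frac G{C_\nu\epsilon\log d}\Big)^{h'}\Big(\frac d{k^2\log^2d}\Big)^{\alpha},$$
then for every algorithm there are an instance with $H=0$ and a sample-aware adversary such that
$$\Pr\big[\|\nabla\mathcal L_{\mathcal H}(\widehat x)\|>\epsilon\big]\ge\frac{1-5\nu}k.$$

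*Proof.* The construction uses at most $Cm\log^2m$ coordinates. Take $m=\lfloor cd/\log^2d\rfloor$ and leave the other coordinates unused. Set
$$S=\Big\lfloor\Big(\frac{\nu^2m}{1024k^2}\Big)^\alpha\Big\rfloor\ge1,\qquad p=\nu/S.$$
Since $\tau^2\ge\nu S^{-2/h'}$ and $1/\alpha=1+2/h'$, the last condition of (5) holds. We verify the middle condition at the end.

Call the output *correct* if $\langle\theta,v\rangle\ge1/4$ and $|\sin(u-\langle w,v\rangle)|\le\eta_0$, where $\eta_0=c\nu^2$. Fix a value of $\mathcal V$ in the event of Lemma 6. If $\langle\theta,v\rangle<1/4$, the output is incorrect. Otherwise, with conditional probability at least $1/k$, we have $\langle\gamma_J,v\rangle\ge\sqrt{Q+1}$.

Condition also on such a $J$ and on $e''$. By (4), $e=\gamma_J\cos\varphi+e''\sin\varphi$. Therefore
$$\langle w,v\rangle=\langle\widehat w,v\rangle+R_0\cos(\varphi-\varphi_0),$$
where $R_0\ge1$ and $\varphi_0$ are fixed and $\varphi$ is uniform. Correctness confines the cosine to a subset of $[-1,1]$ of Lebesgue measure at most $9\eta_0$. Under the arcsine law, such a set has probability at most $C\sqrt{\eta_0}\le\nu$. So the output is incorrect with probability at least $(1-4\nu)/k$.

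By Gaussian concentration, $\theta,w$ are admissible and all $\|\zeta_j\|\le2\tau$, except with probability $Cke^{-cm}\le\nu/k$. By averaging, some fixed choice of $(\theta,w,J,(\zeta_j)_{j\ne J})$ has these properties and makes the output incorrect with probability at least $(1-5\nu)/k$. Given this choice, the honest samples are independent with the prescribed distributions.

By Lemma 4, for large $M$ there is $\epsilon_1>0$, depending only on $\nu$, such that an output with $\|\nabla F\|\le\epsilon_1$ is correct. Rescale by setting
$$\ell(x;z)=\frac\beta{p_1}\,g\varrho\,\ell_0(x/\varrho;z),\qquad g=\frac\epsilon{\epsilon_1},\quad\varrho=\frac{CKg}L,\quad p_1=\Big(\frac{CKg}G\Big)^{h'}.$$
The hypothesis on $\epsilon$ gives $p_1\le1$ and an initial gap of at most $CK^2g^2/L\le\Delta$. Lemmas 4 and 5 then give Assumptions 1–3 with $H=0$. The hypothesis on $T$ gives $nTp_1\le\nu S$. Every incorrect output has gradient norm greater than $\epsilon$. □

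**Remark 1** (The Meaning of Omniscience). Suppose an algorithm achieves average gradient norm $\epsilon/(8k)$ with probability $1-1/(8k)$. A uniformly random iterate is then $\epsilon$-stationary with probability at least $1-1/(4k)$. For $\epsilon\asymp1/\log d$ and other parameters fixed, the rate of [1] would need only $\mathrm{polylog}(d)$ samples, while Theorem 1 requires $\widetilde\Omega(d^\alpha)$. The adversary of [1] must therefore be understood not to know unused samples. No other choice of clipping, momentum or aggregation rule removes this restriction.

## V. Audited Descent with Clipping and Perturbation

### A. Algorithm Design

The algorithm has three components.

1) **Audit:** One client leads each attempt. Its gradient is accepted only if it is very close to the estimates of $n-f$ clients.
2) **Perturbation:** Gaussian noise hides most of the freedom left to a Byzantine leader.
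3) **Validation:** A reserved batch checks the final point, at a confidence level high enough to absorb the remaining influence.

Set
$$R=\Big\lceil\frac{26L\Delta}{\epsilon^2}\Big\rceil,\qquad E=\Big\lceil\log_2\frac4\omega\Big\rceil,\qquad\Lambda=\log\frac{10nRE}\omega,\qquad D=\Big(1+\frac d{n-2f}\Big)^\alpha,$$
$$\rho=\frac{\epsilon}{16D^{1/h'}},\qquad\varsigma=\frac\epsilon{8(\sqrt d+\sqrt{2\Lambda})},\qquad I=\log n+\frac{4(\rho+H)^2}{\varsigma^2},\qquad\Lambda'=2\Lambda+\frac{RI}{n-2f}.$$
Each round and each validation uses its own preassigned block of samples.

**Algorithm 1: Audited Descent**

For each of $E$ attempts, the server draws a uniform leader $j\in[n]$ and sets $x_0=0$. For $t=0,\dots,R-1$:

1. Each client sends $g_t^{(i)}=\mathtt{Est}_i(x_t;\rho,\Lambda)$.
2. If fewer than $n-f$ clients satisfy $\|g_t^{(i)}-g_t^{(j)}\|\le2(\rho+H)$, end the attempt.
3. If $\|g_t^{(j)}\|\le\epsilon/2$, each client sends $\mathtt{Est}_i(x_t;\epsilon/16,\Lambda')$. If at least $n-f$ replies have norm at most $3\epsilon/4$, **return** $x_t$. Otherwise end the attempt.
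4. Draw $\xi_t\sim\mathcal N(0,\varsigma^2I_d)$ and set $x_{t+1}=x_t-(g_t^{(j)}+\xi_t)/L$.

If no attempt returns a point, return $0$.

### B. Theoretical Results and Analysis

Assume $H\le\epsilon/16$ throughout this subsection.

**Lemma 7** (Honest Leaders Succeed). An attempt with an honest leader returns a point with probability at least $1-5nRe^{-\Lambda}$.

*Proof.* Consider the leader's recursion with step 2 omitted. It involves no Byzantine message, so each iterate is independent of the blocks evaluated at it. With the stated probability, all honest estimates meet their accuracy targets and all $\|\xi_t\|\le\epsilon/8$. On this event every audit passes.

If $\|g_t^{(j)}\|>\epsilon/2$, then $\|\nabla\mathcal L_{\mathcal H}(x_t)\|\ge3\epsilon/8$. The vector $g_t^{(j)}+\xi_t$ is within $\epsilon/4$ of this gradient. By smoothness,
$$\mathcal L_{\mathcal H}(x_{t+1})-\mathcal L_{\mathcal H}(x_t)\le-\frac1{2L}\Big(\frac{9\epsilon^2}{64}-\frac{\epsilon^2}{16}\Big)=-\frac{5\epsilon^2}{128L}.$$
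This cannot happen $R$ times, so validation is reached. At that point $\|\nabla\mathcal L_{\mathcal H}(x_t)\|\le5\epsilon/8$, and every honest reply has norm at most $3\epsilon/4$. □

**Lemma 8** (Validation Is Sound). For any leader and any sample-aware adversary, an attempt returns a point with gradient norm greater than $\epsilon$ with probability at most $\sqrt{2nR}\,e^{-\Lambda}$.

*Proof.* Condition on the honest data $Z$, the adversary's coins, the leader and the earlier attempts. Each honest round estimate is now a deterministic function $g_t^{(i)}(x)$. Let $\mathbb Q_Z$ be the law of the chain started at $0$ with transitions
$$\frac1{n-f}\sum_{i\in\mathcal H}\mathcal N\Big(x-\frac{g_t^{(i)}(x)}L,\ \frac{\varsigma^2}{L^2}I_d\Big).$$
Let $\mathbb P$ be the law of the actual path, continued by these transitions after the attempt ends.

Since $n-f>f$, an accepted proposal is within $2(\rho+H)$ of some honest estimate. For Gaussian densities $\phi_1,\phi_2$ with covariance $\varsigma^2I_d$ and means at distance $l$, we have $\int\phi_1^2/\phi_2=e^{l^2/\varsigma^2}$. Bound the mixture from below by the component of that honest client. Each one-step likelihood ratio then has conditional second moment at most $e^I$, and so
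$$\mathbb E_{\mathbb Q_Z}\big[(d\mathbb P/d\mathbb Q_Z)^2\big]\le e^{RI}.$$

Let $\mathcal E$ be the event that, at one of $x_0,\dots,x_{R-1}$, the validation blocks of at least $n-2f$ honest clients have error greater than $\epsilon/16$. Returning a point with gradient norm greater than $\epsilon$ implies $\mathcal E$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal E)\le\big(e^{RI}\,\mathbb Q_Z(\mathcal E)\big)^{1/2}.$$

The reference chain does not use the validation blocks, and these are independent across clients. Hence
$$\mathbb E_Z\mathbb Q_Z(\mathcal E)\le R\,(2ne^{-\Lambda'})^{n-2f}\le2nR\,e^{-2\Lambda}e^{-RI}.$$
Averaging and applying Jensen's inequality completes the proof. □

**Theorem 2** (Guarantee for Algorithm 1). Suppose Assumptions 1–3 hold and $16H\le\epsilon\le\min(G,\sqrt{L\Delta})$. Then Algorithm 1 is $(\epsilon,\omega)$-resilient, with
$$T\le C\,\frac{L\Delta}{\epsilon^2}\Big(\frac{80G}\epsilon\Big)^{h'}\bigg[\Lambda\Big(1+\frac d{n-2f}\Big)^{\alpha}+\frac{dH^2}{(n-2f)\epsilon^2}\bigg]\log\frac4\omega.$$

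*Proof.* All $E$ leaders are Byzantine with probability at most $2^{-E}$. By Lemmas 7 and 8, the failure probability is at most $2^{-E}+7nREe^{-\Lambda}<\omega$.

One attempt uses at most $2(80G/\epsilon)^{h'}(R\Lambda D+\Lambda')$ samples per client. Furthermore,
$$I\le C\big(\Lambda+dD^{-2/h'}+dH^2/\epsilon^2\big).$$
Since $D^{1+2/h'}=1+d/(n-2f)$, we have $dD^{-2/h'}/(n-2f)\le D$. Substituting into $\Lambda'$ gives the bound. □

**Remark 2** (Optimal Dimension Exponent). Fix $n$, $f$, $h$ and $\omega<1/\lceil1/\delta\rceil$. Let $H=0$ and $L=\Delta=G=1$. If $\epsilon=o(1/\log d)$ and $\epsilon=d^{-o(1)}$, Theorems 1 and 2 show that the optimal number of samples per client is
$$d^{\frac h{3h-2}+o(1)}.$$
For general parameters, the bounds also share the factor $(G/\epsilon)^{h'}$. They differ by a factor $L\Delta/\epsilon^2$, by logarithms, and in their dependence on $n$ and $f$.

**Remark 3** (Origin of the Exponent). With batches of size $B$, honest clients agree only to within about $B^{-1/h'}$. Inside this tolerance, a Byzantine client can transmit about $dB^{-2/h'}$ bits through the perturbation. Misleading a batch takes about $B$ bits. The two quantities balance at $B=d^\alpha$.

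## VI. Further Discussions and Extensions

### A. Identical Objectives versus Identical Distributions

Clients with the same distribution have the same clipping bias. They can therefore agree more closely than they can estimate the gradient.

**Theorem 3** (Identical Distributions). Restrict to instances in which all honest clients have the same distribution. Then Theorems 1 and 2 hold with $\alpha$ replaced by $1/2$ for every $h\in(1,2]$, after adjusting the parameters of Algorithm 1.

*Proof.* For the upper bound, set $D=(1+d/(n-2f))^{1/2}$ and $\rho=\epsilon/(32\sqrt D)$. In step 1, use
$$\lambda=\frac\epsilon{32}\Big(\frac{32G}\epsilon\Big)^{h'},\qquad B=\Big\lceil8D\Lambda\Big(\frac{32G}\epsilon\Big)^{h'}\Big\rceil.$$
By Lemma 1, the common clipped expectation is within $\epsilon/32$ of the gradient. Each estimate is within $\rho$ of that expectation with probability at least $1-2e^{-\Lambda}$. Thus honest estimates are $\epsilon/16$-accurate and pairwise $2\rho$-close, which is all that Lemma 7 uses. Lemma 8 is unchanged. Now $I\le C(\Lambda+d/D)$, and the sample count follows as before.

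For the lower bound, give every sample its own $\zeta\sim\mathcal N(0,I_m/m)$. Let $\sigma$ be a $C^1$ rounded triangle wave with $|\sigma'|\le1$, and with $|\sigma'|=1$ outside a set of phases of measure $p$. The conclusions of Lemma 5 remain true.

The phase is uniform and independent of $\zeta$, and the law of $\zeta$ is symmetric. So, without changing the law of the execution, we may answer the $l$-th active query to group $j$ using a fresh uniform phase $V$ and the vector $\theta+|\sigma'(V)|\zeta_{j,l}$ in (3). Here the $\zeta_{j,l}$ are i.i.d. $\mathcal N(0,I_m/m)$.

Let $\zeta_j$ be the mean of $\zeta_{j,1},\dots,\zeta_{j,S}$. It has the form $\tau\gamma_j/\sqrt m$ with $\tau=S^{-1/2}$, and it is independent of the deviations $\zeta_{j,l}-\zeta_j$ for $l\le S$. Group $J$ answers by the same rule, with $\gamma_J$ chosen as in (4).

Count the phases, these deviations and the vectors with $l>S$ among the coins in $\mathcal V$. The proofs of Lemma 6 and Theorem 1 then apply with the new $\tau$. Condition (5) permits $S=\lfloor\sqrt{\nu m}/(32k)\rfloor$, which gives the exponent $1/2$. □

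### B. The Confidence Threshold

**Proposition 1.** Let $16H\le\epsilon\le\min(G,\sqrt{L\Delta})$ and $\omega>\delta$. Some algorithm is $(\epsilon,\omega)$-resilient with
$$T\le CR\Big(\frac{80G}{\epsilon}\Big)^{h'}\log\frac{2R}{\omega-\delta},$$
independently of $d$.

*Proof.* Choose one client uniformly. Let it run gradient descent alone, with step size $1/L$ and estimates $\mathtt{Est}(\cdot\,;\epsilon/16,\log\frac{2R}{\omega-\delta})$. Stop when an estimate has norm at most $\epsilon/2$, or after $R$ steps. The client is Byzantine with probability $\delta$. If it is honest, the descent calculation in Lemma 7 gives an $\epsilon$-stationary output except with probability $\omega-\delta$. □

**Remark 4** (Sharpness). If $1/\delta$ is an integer, Theorem 1 applies to every fixed $\omega<\delta$. Below its sample size, no algorithm is appreciably more reliable than trusting one random client.

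## VII. Conclusions

When Byzantine clients have seen the honest samples, high-probability resilience has a polynomial cost in the dimension. For equal objectives, its exponent is $h/(3h-2)$, which rises from $1/2$ toward $1$ as the tails become heavier. For equal distributions, it is $1/2$.

We have not determined the optimal dependence on $n$, $f$ and $L\Delta/\epsilon^2$, or whether the term proportional to $dH^2$ is necessary. Algorithm 1 needs $\epsilon\ge16H$, so it does not reach the $\sqrt\delta H$ floor available with fresh samples. Our lower bound uses two features of the setting of [1]: each sample is evaluated once, and only expected losses need to be $L$-smooth. Whether the exponent changes without these features is open.
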